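# Sharp Sparsity-Dependent Limits on the Spectral Radius as a Local Rate of ADMM for Penalized Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how small the local spectral radius $r$ of ADMM on penalized least squares can be made, and how far it can understate the number of iterations. Consider an $\ell_1$ penalty composed with a linear map, and a nondegenerate fixed point with $k$ active coordinates. First, for fixed $r$ and fixed relative accuracy, the local phase lasts at most $(4+o(1))\,kr/(1-r)$ iterations as $k\to\infty$, whatever the dimension and conditioning. The constant 4 is sharp on the Lasso. Second, tuning ADMM by minimizing $r$ can multiply the worst-case local halving time by a factor of order $k$, and never by more. Third, on the Lasso every tuning parameter gives $r\ge 1/(1+\tan\phi\,\cot\frac{\pi}{4k})$, where $\phi<\pi/2$ is the Friedrichs angle between the kernel of the design and the active coordinates. This is the exact infimum for every $\phi$ and every $k\ge2$. The underlying error and angle bounds extend to mixed norms, such as isotropic TV-L1 and Sparse Variation, with $\max(r,1/2)$ in place of $r$.

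***Index Terms*—** ADMM, lower bounds, Friedrichs angle, non-normal matrices, sparsity

## 1 Introduction

ADMM is a standard solver for the problem

$$\underset{w\in\mathbb R^p,\ z\in\mathbb R^q}{\text{minimize}}\ \ \tfrac12\|Xw-y\|^2+\lambda\Omega(z)\quad\text{subject to}\quad Kw=z,\tag{1}$$

where $X\in\mathbb R^{n\times p}$, $K\in\mathbb R^{q\times p}$, $\lambda>0$, and $\Omega$ sums the euclidean norms of the blocks in a partition of $z$. The problem is *anisotropic* if $\Omega=\|\cdot\|_1$. It is a Lasso if also $K=I$.

Dohmatob, Eickenberg, Thirion and Varoquaux [1] showed that the spectral radius of a certain Jacobian is a local rate for ADMM, provided it is below 1. They compared it with rates given by Friedrichs angles, and proposed to tune ADMM by minimizing it. This leaves three questions. When does that rate take effect? How far can it improve on the Friedrichs rate? What can be lost by minimizing it?

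The answers are governed by the number $k$ of active coordinates. Theorem 1 gives bounds that do not involve $n$, $p$ or $q$. Theorem 2 shows that, in the anisotropic case, the first two answers have optimal constants and the third has optimal order. The main tool is a reduction of the linearized iteration to dimension about $2k$ (Lemma 2.2).

### 1.1 Notation and terminology

Norms are euclidean or spectral, and $r(A)$ is the spectral radius of $A$. Real matrices also act on complex vectors, and inner products are linear in the first argument. A *contraction* has norm at most 1. A matrix $A$ is *accretive* if $A+A^*\succeq0$, and *strictly* so if $A+A^*\succ0$. Its *compression* to a subspace $W$ is $A_W=P_WA|_W$, where $P_W$ is the orthogonal projector. Compressions of accretive matrices are accretive.

### 1.2 The ADMM iterates and their linearization

Assume $\ker K\cap\ker X=\{0\}$ and fix $\rho>0$. The iterates are

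$$\begin{aligned}w^{(t+1)}&=(\rho K^TK+X^TX)^{-1}\big(\rho K^T(z^{(t)}-u^{(t)})+X^Ty\big),\\ z^{(t+1)}&=\operatorname{prox}_{(\lambda/\rho)\Omega}(Kw^{(t+1)}+u^{(t)}),\\ u^{(t+1)}&=u^{(t)}+Kw^{(t+1)}-z^{(t+1)}.\end{aligned}$$

They define a map $T$ on pairs $(z,u)$. Throughout, $x^*=(z^*,u^*)$ is a *nondegenerate* fixed point: no block of $z^*+u^*$ has norm $\lambda/\rho$.

Let $D$ be the Jacobian of the proximal map at $z^*+u^*$, and put

$$G=K(K^TK+\rho^{-1}X^TX)^{-1}K^T,\qquad k=\operatorname{rank}D.$$

Both $G$ and $D$ are symmetric with spectrum in $[0,1]$. The integer $k$ counts the coordinates in the nonzero blocks of $z^*$. In the anisotropic case $D$ is the projector onto these coordinates.

By [1, Theorem 1(b)], $T'(x^*)=[D\ \ I-D]^T[G\ \ I-G]$. The product in the other order has the same nonzero eigenvalues and equals

$$M=GD+(I-G)(I-D),\qquad 2M-I=(2G-I)(2D-I).\tag{2}$$

Since $2M-I$ is a contraction, so is $M$, and $M^t$ tends to the orthogonal projector $\Pi$ onto $\ker(I-M)$. Define

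$$r=r(M-\Pi)<1,\qquad N(\varepsilon)=\min\{t\ge1:\|M^t-\Pi\|\le\varepsilon\}.$$

Under the hypothesis $r(T'(x^*))<1$ of [1], we have $\Pi=0$ and $r=r(T'(x^*))$. We do not need that hypothesis. We write $r_\rho$ and $N_\rho$ when $\rho$ varies with the primal-dual solution $(z^*,\rho u^*)$ held fixed.

In the anisotropic case the linearization is exact near $x^*$. The error in $z+u$ is multiplied by $M$ at each step, and it has the same norm as the error in $(z,u)$. Thus $N(\varepsilon)$ counts the actual iterations needed to reduce this error by the factor $\varepsilon$, from the worst nearby start.

### 1.3 Two families of angles

The formula for $G$ gives $\ker G=\ker K^T$ and $\ker(I-G)=K\ker X$. Define angles in $(0,\pi/2)$, listed with multiplicity, as follows:

- $\sin^2\theta_1\le\sin^2\theta_2\le\cdots$ are the eigenvalues in $(0,1)$ of the compression of $D$ to $\ker G$.
- $\sin^2\phi_1\le\sin^2\phi_2\le\cdots$ are the eigenvalues in $(0,1)$ of the compression of $I-D$ to $\ker(I-G)$.

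Statements about an angle apply when it exists. In the anisotropic case these are principal angles and do not depend on $\rho$. Then $\theta_1$ is the Friedrichs angle between $\operatorname{Im}K$ and $\operatorname{Im}D$, which is the one used in [1]. Likewise $\phi_1$ is the Friedrichs angle between $K\ker X$ and $\operatorname{Im}D$.

## 2 Our contributions

### 2.1 Preliminaries

For $\sigma>0$, let $\mathcal S_\sigma=\{s\in\mathbb C:|1+s|\ge1+\sigma\}$.

**Lemma 2.1.** *Let $0\preceq G\preceq I$, let $D$ be an orthogonal projector of rank $k$, and let $M$ be given by (2). Suppose $r\le1/(1+\sigma)$. Put $J=2D-I$ and $\mathcal H=(\ker M+\ker(I-M))^\perp\subseteq\mathbb C^q$.*

*(a) The space $\mathcal H$ is invariant under $M$ and $J$. On $\mathcal H$, the operator $L=M^{-1}-I$ is accretive with spectrum in $\mathcal S_\sigma$, and $JL$ is Hermitian.*

*(b) For $\tau=\tan\phi_\ell$ or $\tau=\tan\theta_\ell$, there is an $\ell$-dimensional subspace $U\subseteq\mathcal H$ such that*

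$$LU\perp U,\qquad\|Lv\|\le\tau\|v\|\quad(v\in U).\tag{3}$$

*For $\tau=\tan\phi_\ell$, one can take $U\subseteq\operatorname{Im}D$.*

*Proof.* (a) By (2), $JM=M^TJ$. A contraction and its adjoint have the same eigenspaces for the eigenvalues $\pm1$. Applied to $2M-I$, this shows that $\ker M$ and $\ker(I-M)$ are invariant under $M$, $M^T$ and $J$. Hence so is $\mathcal H$. Accretivity follows from

$$4\operatorname{Re}\langle(I-M)x,Mx\rangle=\|x\|^2-\|(2M-I)x\|^2\ge0.$$

The other claims are immediate.

(b) Let $a_1,\dots,a_\ell\in\ker(I-G)$ be orthonormal eigenvectors of the compression defining $\phi_1,\dots,\phi_\ell$. We first check that they lie in $\mathcal H$.

The two kernels above are spanned by eigenvectors $x$ of $J$. By (2), each such $x$ satisfies $Gx=0$ or $Gx=x$. In the first case $x\perp a_i$. In the second, $x$ is an eigenvector of the compression with eigenvalue 0 or 1, so again $x\perp a_i$.

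Now $MJa_i=\frac12(Ja_i+a_i)=Da_i$, so $LDa_i=-(I-D)a_i$. The vectors $Da_i$ are orthogonal with norms $\cos\phi_i$, and the vectors $(I-D)a_i$ are orthogonal with norms $\sin\phi_i$. Take $U=\operatorname{span}(Da_i)$. For $\theta_\ell$, replace $(G,D)$ by $(I-G,I-D)$, which leaves $M$ unchanged. □

Compressing a non-normal matrix can move its eigenvalues anywhere in its numerical range. The next lemma gives small compressions whose eigenvalues stay in $\mathcal S_\sigma$.

**Lemma 2.2.** *In the setting of Lemma 2.1, let $V=\mathcal H\cap\operatorname{Im}D$. There is a subspace $W_0\supseteq V$ of dimension at most $2k$ such that $L_W$ has spectrum in $\mathcal S_\sigma$ whenever $W_0\subseteq W\subseteq\mathcal H$.*

*Proof.* The operator $L$ is self-adjoint for the nondegenerate Hermitian form $[x,x']=\langle Jx,x'\rangle$, which has $\dim V\le k$ positive squares. We use Pontryagin's theorem in finite dimension [2, §5.12]: such an operator has an invariant subspace $\mathcal N$ of dimension $\dim V$ on which $[x,x]\ge0$. No larger subspace is nonnegative. Put $W_0=V+\mathcal N$.

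The space $\mathcal N'=\{x:[x,\mathcal N]=0\}$ is also $L$-invariant. If $x\in\mathcal N'$ and $[x,x]\ge0$, then $\mathcal N+\mathbb Cx$ is nonnegative, so $x\in\mathcal N$. Hence $-[\cdot,\cdot]$ is an inner product on $\mathcal N'/(\mathcal N\cap\mathcal N')$, and $L$ induces a Hermitian operator there. Its eigenvalues are real eigenvalues of $L$. They are nonnegative and belong to $\mathcal S_\sigma$, so they are at least $\sigma$. Therefore

$$[Lx,x]/[x,x]\ge\sigma\qquad(x\in\mathcal N'\setminus\mathcal N).\tag{4}$$

Suppose that $L_Wx=sx$ with $x\ne0$ and $s\notin\mathcal S_\sigma$. Neither $s$ nor $\bar s$ is an eigenvalue of $L$. Since $L_W=L$ on $\mathcal N$, we have $x\notin\mathcal N$.

The space $W$ contains $V$, so it is $J$-invariant. Hence $[Lx,x']=s[x,x']$ for all $x'\in W$. For $x'\in\mathcal N$ this reads $[x,(L-\bar s)x']=0$. As $L-\bar s$ maps $\mathcal N$ onto itself, $x\in\mathcal N'$. Taking $x'=x$ and using (4) gives $s\ge\sigma$, a contradiction. □

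**Lemma 2.3.** *Let $L$ be an accretive $m\times m$ matrix with spectrum in $\mathcal S_\sigma$.*

*(a) Let $0<\eta<1$ and $\beta=\frac{1+\eta}{1-\eta}$. If $|1+\zeta|=1+\eta\sigma$, then $\|(L-\zeta)x\|\ge\eta\sigma\beta^{-m}\|x\|$ for all $x$.*

*(b) If a subspace $U$ of dimension $\ell\ge1$ satisfies (3), then $2\ell\le m$ and $\tau\ge\sigma\tan\frac{\pi\ell}{2m}$.*

*Proof.* (a) Put $h=\eta\sigma$ and $B=L-\zeta$. Since $\operatorname{Re}\zeta\le h$, the matrix $B+h$ is accretive. Thus $\|(B+2h)x\|\ge h\|x\|$, and $C=B(B+2h)^{-1}$ is a contraction.

Each eigenvalue $b$ of $B$ has $|b|\ge\sigma-h$, so $|b+2h|\le\beta|b|$. Hence $|\det C|\ge\beta^{-m}$. The least singular value of a contraction is at least the modulus of its determinant. Writing $B=C(B+2h)$ proves the claim.

(b) Since $L$ is injective, $2\ell\le m$ and $\tau>0$. We may therefore assume $\tau<\sigma$. The matrix $L+L^*\succeq0$ has a zero diagonal block on $U$, so its off-diagonal blocks vanish too. Thus

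$$L=\begin{pmatrix}0&-E^*\\E&L'\end{pmatrix},\qquad\|E\|\le\tau.$$

For strictly accretive $B$, let $\Phi(B)$ be the sum of the principal arguments of its eigenvalues. This is a continuous branch of $\arg\det B$. For $Y\succeq0$,

$$\tfrac{d}{dh}\Phi(B+ihY)=\operatorname{Re}\operatorname{tr}\big((B+ihY)^{-1}Y\big)\ge0.\tag{5}$$

For $\operatorname{Re}\zeta>0$, the Schur complement $S(\zeta)=L'+\zeta+EE^*/\zeta$ is strictly accretive, and

$$\Phi(L+\zeta)=\ell\arg\zeta+\Phi(S(\zeta)).$$

Indeed, the two sides are continuous, agree modulo $2\pi$, and tend to 0 as $\zeta\to+\infty$.

Take $\zeta=\delta+i\tau$ with $\delta>0$. Then $S(\zeta)-S(\bar\zeta)=iY$, where $Y=2\tau(I-EE^*/|\zeta|^2)\succeq0$. By (5),

$$\Phi(L+\zeta)-\Phi(L+\bar\zeta)\ge2\ell\arg\zeta.$$

Each eigenvalue $s$ of $L+\delta$ has $|s|\ge\sigma>\tau$. Its contribution to the left side is

$$\arg\big(|s|^2-\tau^2+2i\tau\operatorname{Re}s\big)\le2\arctan(\tau/|s|)\le2\arctan(\tau/\sigma).$$

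Letting $\delta\to0$ gives $2m\arctan(\tau/\sigma)\ge\pi\ell$. □

### 2.2 Bounds around every nondegenerate fixed point

**Theorem 1.** *Consider a nondegenerate fixed point of ADMM on (1), with $k$ active coordinates. Let $\bar r=r$ in the anisotropic case and $\bar r=\max(r,1/2)$ otherwise. Let $\sigma>0$ satisfy $\bar r\le1/(1+\sigma)$.*

*(a)* ***Dimension-free error bound.*** *For all $0<\eta<1$ and $t\ge1$,*

$$\|M^t-\Pi\|\le3\Big(\frac{1+\eta}{1-\eta}\Big)^{2k+1}(1+\eta\sigma)^{-t}.\tag{6}$$

*(b)* ***Lower bounds on the spectral radius.*** *For every $\ell$,*

$$\tan\phi_\ell\ge\sigma\tan\frac{\pi\ell}{4k},\qquad\tan\theta_\ell\ge\sigma\tan\frac{\pi\ell}{4k+2\ell}.\tag{7}$$

*In particular, whatever the value of $\rho$,*

$$\bar r\ge\frac1{1+\tan\phi_1\cot\frac{\pi}{4k}},\qquad\bar r\ge\frac1{1+\tan\theta_1\cot\frac{\pi}{4k+2}}.\tag{8}$$

*(c)* ***Cost of spectral tuning.*** *In the anisotropic case, $r_\rho\le r_{\rho'}$ implies*

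$$N_\rho(1/2)\le(6k+12)\,N_{\rho'}(1/2).$$

*Proof of Theorem 1.* We first reduce to the case where $D$ is a projector. If the problem is not anisotropic, put

$$\tilde G=G\oplus\tfrac12I,\qquad\tilde D=FF^T,\qquad F=\begin{pmatrix}D^{1/2}\\(P_{\operatorname{Im}D}-D)^{1/2}\end{pmatrix}.$$

Since $F^TF=P_{\operatorname{Im}D}$, the matrix $\tilde D$ is a projector of rank $k$, and its upper left block is $D$. Both families of angles are unchanged. By (2), $\tilde M$ is block upper triangular with diagonal blocks $M$ and $\frac12I$. Its rate is therefore $\bar r$, and $M^t-\Pi$ is a restriction of $\tilde M^t-\tilde\Pi$. So we may work in the setting of Lemma 2.1.

*Part (a).* We restrict $M$ to $\mathcal H$, because $M^t-\Pi$ vanishes on $\mathcal H^\perp$. Given $x\in\mathcal H$, apply Lemmas 2.2 and 2.3(a) with $W=W_0+\mathbb Cx$. For $|1+\zeta|=\gamma:=1+\eta\sigma$, we get

$$\|(L-\zeta)x\|\ge\|(L_W-\zeta)x\|\ge\|x\|/\Lambda,\qquad\Lambda:=\beta^{2k+1}/(\eta\sigma).$$

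Hence the convergent series

$$\sum_{j\ge0}\gamma^je^{ij\omega}M^{j+1}=(I+L-\gamma e^{i\omega})^{-1}$$

has norm at most $\Lambda$ for every real $\omega$. By Parseval's identity, convolution with $(\gamma^jM^{j+1})_{j\ge0}$ has norm at most $\Lambda$ on $\ell^2(\mathbb Z;\mathcal H)$.

Choose integers $t_1,t_2\ge t/2$ with $t_1+t_2=t+1$, and unit vectors $x,x'$. Define two sequences, zero at all other indices, by

$$f_j=\gamma^{-j}M^jx\quad(0\le j<t_1),\qquad g_{t-1-j}=\gamma^{-j}(M^*)^jx'\quad(0\le j<t_2).$$

Put $\Sigma_a=\sum_{0\le j<t_a}\gamma^{-2j}$ for $a=1,2$. Pairing the convolution of $f$ with $g$ gives

$$\gamma^{t-1}|\langle M^tx,x'\rangle|\,\Sigma_1\Sigma_2\le\Lambda\sqrt{\Sigma_1\Sigma_2}.$$

Since $\Sigma_a\ge(1-\gamma^{-t})/(1-\gamma^{-2})$, it follows that

$$(\gamma^t-1)\|M^t\|\le\Lambda(\gamma-\gamma^{-1})\le2\beta^{2k+1}.$$

Adding $\|M^t\|\le1$ proves (6).

*Part (b).* Take $U$ from Lemma 2.1(b) and put $W=W_0+U$. Property (3) passes from $L$ to $L_W$. We have $\dim W\le2k+\ell$. For $\phi_\ell$ we even have $\dim W\le2k$, since $U\subseteq V\subseteq W_0$. Lemmas 2.2 and 2.3(b) give (7). Taking $\ell=1$ and the supremum over the allowed $\sigma$ gives (8).

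*Part (c).* Put $N'=N_{\rho'}(1/2)$. Then $r_\rho\le r_{\rho'}\le2^{-1/N'}$. Apply (6) at $\rho$ with $\sigma=2^{1/N'}-1$ and $\eta=1/3$. By concavity $1+\sigma/3\ge2^{1/(3N')}$. The right side of (6) is therefore at most $3/8$ at $t=(6k+12)N'$. □

### 2.3 Extremal problems

We first show how to turn a prescribed matrix into a regression problem.

**Lemma 2.4.** *Let $P,Q\succeq0$ and $E$ be real matrices, with $P$ of size $k\times k$, and put*

$$L_\rho=\begin{pmatrix}P/\rho&-E^T\\E&\rho Q\end{pmatrix}.\tag{9}$$

*After an orthogonal change of the first $k$ coordinates, the following hold.*

*(a) If $Q\succ0$ and $P\ne0$, there is a Lasso problem that has, for every $\rho$, a nondegenerate fixed point with active set $\{1,\dots,k\}$ and $M=(I+L_\rho)^{-1}$. Moreover $\ker X=\{(v,-Ev):v\in\ker P\}$.*

*(b) If $P\succ0$ and $\dim\ker Q<k$, there is an anisotropic problem with $X=I$ that has such a fixed point at $\rho=1$. Moreover $\ker K^T=\{(E^Tv,v):v\in\ker Q\}$.*

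*Proof.* Take $\lambda=1$. Let $\mathbf e$ consist of $k$ ones followed by zeros.

(a) Put $X=H^{1/2}$, where

$$H=\begin{pmatrix}P+E^TQ^{-1}E&E^TQ^{-1}\\Q^{-1}E&Q^{-1}\end{pmatrix}\succeq0.$$

The second block row and the identity $H(v,-Ev)=(Pv,0)$ give the kernel. Since $P\neq0$, after rotating the first $k$ coordinates we can find $\nu$ with $H\nu=\mathbf e$. For $y=X(\mathbf e+\nu)$, substitution shows that $(\mathbf e,\mathbf e/\rho)$ is a nondegenerate fixed point. There $M=(\rho+H)^{-1}(\rho D+H(I-D))$. Block multiplication gives $(\rho D+H(I-D))(I+L_\rho)=\rho+H$, as required.

(b) Exchange the roles of the two blocks: put $K=(H')^{1/2}$, where

$$H'=\begin{pmatrix}P^{-1}&-P^{-1}E^T\\-EP^{-1}&Q+EP^{-1}E^T\end{pmatrix}.$$

The kernel is found as before. Since $\operatorname{Im}K$ has codimension less than $k$, after a rotation we have $\mathbf e=Kw^*$ for some $w^*$. For $y=w^*+K^T\mathbf e$, the pair $(\mathbf e,\mathbf e)$ is a nondegenerate fixed point. Here $I-G=(I+H')^{-1}$, so the computation in (a) applies to $(I-G,I-D)$. □

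**Theorem 2.** *The following statements concern nondegenerate fixed points with $k$ active coordinates.*

*(a)* ***Exact length of the delay.*** *Fix $r_0,\varepsilon\in(0,1)$. As $k\to\infty$, the supremum of $N(\varepsilon)$ over anisotropic problems with $r\le r_0$ is*

$$(4+o(1))\,\frac{k\,r_0}{1-r_0}.$$

*The same holds over Lasso problems with $r(T'(x^*))\le r_0$.*

*(b)* ***Exact best rates.*** *Fix $k\ge2$ and an angle in $(0,\pi/2)$. The first bound in (8) is the infimum of $r$ over all $\rho$ and all Lasso problems with that value of $\phi_1$. The second is the infimum over all $\rho$ and all anisotropic problems with $X=I$ and that value of $\theta_1$.*

*(c)* ***Spectral tuning can lose a factor of order $k$.*** *For every $k\ge3$ there are a Lasso problem and a parameter $\rho'$ such that*

$$N_\rho(1/2)\ge\frac{k-1}{6}\,N_{\rho'}(1/2)$$

*whenever $r_\rho\le r_1$. In particular, this holds at any minimizer of $\rho\mapsto r_\rho$. On this problem $r_\rho=r(T'(x^*))$ for every $\rho$.*

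*Proof of Theorem 2.* For $m\ge2$, let $Z$ be the $m\times m$ lower shift and let $R$ reverse the coordinates. Put

$$\Gamma_m=(I-Z)(I+Z)^{-1}=I+2\sum_{j\ge1}(-Z)^j.$$

Its only eigenvalue is 1. Its symmetric part is $bb^T$, where $b_j=(-1)^j$. It is Toeplitz, so $R\Gamma_m$ is symmetric.

Let $g_j=\sin(\pi j/m)$ for $1\le j\le m$, and $v=(I+Z)g$. Then

$$v_j=2\cos\tfrac{\pi}{2m}\sin\tfrac{\pi(2j-1)}{2m},\qquad(\Gamma_mv)_j=2\sin\tfrac{\pi}{2m}\cos\tfrac{\pi(2j-1)}{2m}.$$

The squares of the last factors sum to $m/2$ in both cases. After normalizing $v$ to unit length, we obtain

$$Rv=v,\qquad R\Gamma_mv=-\Gamma_mv,\qquad b^Tv=0,\qquad\|\Gamma_mv\|=\tan\tfrac{\pi}{2m}.\tag{10}$$

The third identity follows from the first two, since $(b^Tv)^2=\langle\Gamma_mv,v\rangle$.

*Part (b).* For $\sigma,\delta>0$, consider

$$L=\sigma\Gamma_m+\delta(I-vv^T).\tag{11}$$

The matrix $RL$ is symmetric. The symmetric part of $L$ is positive semidefinite with kernel $\mathbb Rv$. In an orthonormal eigenbasis of $R$, the matrix $L$ therefore has the form (9) at $\rho=1$, with $\ker(P\oplus Q)=\mathbb Rv$.

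For $m=2k$, take $\ker(R-I)$ as the first block. It has dimension $k\ge2$ and contains $v$, so $Q\succ0$ and $P\ne0$. Lemma 2.4(a) gives a Lasso problem with

$$\tan\phi_1=\|Lv\|=\sigma\tan\tfrac{\pi}{4k}.$$

For $m=2k+1$, take $\ker(R+I)$ as the first block. It has dimension $k$, and now $P\succ0$ and $\ker Q=\mathbb Rv$. Lemma 2.4(b) gives a problem with $X=I$ and $\tan\theta_1=\sigma\tan\frac{\pi}{4k+2}$.

In either case, choose $\sigma$ to match the prescribed angle. As $\delta\to0$, the angle stays fixed and $r(M)\to1/(1+\sigma)$. This is the bound in (8).

*Part (a).* Put $\sigma_0=1/r_0-1$. By (6),

$$N(\varepsilon)\le1+\frac{(2k+1)\log\frac{1+\eta}{1-\eta}+\log(3/\varepsilon)}{\log(1+\eta\sigma_0)}.$$

Letting $k\to\infty$ and then $\eta\to0$ gives the upper bound $(4+o(1))k/\sigma_0$.

For the lower bound, fix $\sigma>\sigma_0$ and $\alpha\in(0,1)$. Use the Lasso problem obtained from (11) with $m=2k$. For small $\delta$ it has $r(M)<r_0$. As $\delta\to0$, its matrix $M$ tends, up to orthogonal similarity, to $\psi(Z)$, where

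$$\psi(\zeta)=\frac{1+\zeta}{1+\sigma+(1-\sigma)\zeta}.$$

This function is analytic near the closed unit disc. On the circle, $\psi(e^{i\omega})=(1-i\sigma\tan\frac\omega2)^{-1}$. Hence $|\psi|\le1$ there, and $\psi(e^{i\omega})^t=e^{it\sigma\omega/2}+O(t\omega^2)$.

Identify vectors with polynomials of degree less than $m$. Put

$$t=\lfloor2\alpha m/\sigma\rfloor,\qquad j=\lfloor t\sigma/2\rfloor,\qquad d=\lfloor(1-\alpha)m\rfloor,\qquad f(\zeta)=d^{-1/2}\sum_{a=0}^{d-1}\zeta^a.$$

Both $f$ and $\zeta^jf$ are unit vectors of degree less than $m$, and

$$\langle\psi(Z)^tf,\zeta^jf\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(e^{i\omega})^te^{-ij\omega}|f(e^{i\omega})|^2\,d\omega.$$

The Fejér kernel $|f|^2$ has mass $O(m^{-1/4})$ outside $|\omega|\le m^{-3/4}$. Inside that interval, $\psi(e^{i\omega})^te^{-ij\omega}=1+O(m^{-1/2})$. So the inner product tends to 1.

For large $k$, and then small $\delta$, we thus have $\|M^t\|>\varepsilon$. This means $N(\varepsilon)>\lfloor4\alpha k/\sigma\rfloor$. Let $\alpha\to1$ and $\sigma\to\sigma_0$.

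*Part (c).* Put $m=k-1$ and $\rho'=40m$. Diagonalize the skew part of $\Gamma_m$ unitarily, choosing the phases of the eigenvectors so that $b$ has real coordinates. In this basis

$$\Gamma_m=bb^T+i\Delta,$$

with $\Delta$ real diagonal, $b$ real and $\|b\|^2=m$. By (10), there is a complex unit vector $v$ with $b^Tv=0$ and $\|\Delta v\|=\tan\frac\pi{2m}\le2/m$.

Let $L_\rho$ be the direct sum of the scalar $\delta^3\rho'/(2\rho)$ and the block

$$\delta^2\begin{pmatrix}0&-I\\I&0\end{pmatrix}+\delta^3B_\rho,\qquad B_\rho=\begin{pmatrix}2bb^T/\rho&-\Delta\\\Delta&(\rho/\rho')I\end{pmatrix}.\tag{12}$$

Declare the scalar coordinate and the first $m$ coordinates of (12) active. Lemma 2.4(a) realizes this whole family by one Lasso problem. For small $\delta$, the matrix $\delta^2I+\delta^3\Delta$ is invertible. By a Schur complement, so is every $L_\rho$, and hence $\Pi=0$. Below, $m$ is fixed and $\delta\to0$.

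The first term of (12) has orthogonal eigenspaces $\{(a,\mp ia)\}$, with eigenvalues $\pm i\delta^2$. The compressions of $B_\rho$ to them are

$$C_\pm=bb^T/\rho\pm i\Delta+\frac{\rho}{2\rho'}I.$$

For fixed $\rho$, first-order perturbation theory for semisimple eigenvalues [3, Ch. II] shows that (12) is similar, through a matrix $I+O(\delta)$, to

$$\bigoplus_\pm\big(\pm i\delta^2+\delta^3C_\pm+O(\delta^4)\big).\tag{13}$$

We use (13) only at $\rho=1$ and $\rho=\rho'$.

*Step 1: $r_\rho\le r_1$ forces $\rho<4$.* At $\rho=1$, the only eigenvalue of $C_\pm$ is $1+1/(2\rho')$, and the scalar block exceeds $\delta^3$. Thus $1/r_1-1\ge(1-o(1))\delta^3$.

For $4\le\rho\le\rho'$, the trace of (12) shows that some eigenvalue $s$ satisfies

$$0\le\operatorname{Re}s\le\delta^3\Big(\frac1\rho+\frac\rho{2\rho'}\Big)\le\frac34\delta^3.$$

The skew part of (12) does not depend on $\rho$ and gives $|\operatorname{Im}s|=O(\delta^2)$. Hence $1/r_\rho-1\le\frac34\delta^3+O(\delta^4)$, uniformly on this range. For $\rho\ge\rho'$, the scalar block gives $1/r_\rho-1\le\delta^3/2$. This proves Step 1 for small $\delta$.

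*Step 2: every $\rho<4$ is slow.* The unit vector $x=(v,-iv)/\sqrt2$ satisfies $\|B_\rho x\|\le2/m+4/\rho'=2.1/m$. With $\mu=(1+i\delta^2)^{-1}$, we have $Mx-\mu x=-\delta^3\mu MB_\rho x$. Telescoping gives

$$\|M^t\|\ge|\mu|^t-2.1\,t\delta^3/m\ge1-t\big(\delta^4/2+2.1\,\delta^3/m\big).$$

So $N_\rho(1/2)\ge(1-o(1))\,m/(4.2\,\delta^3)$, uniformly for $\rho<4$.

*Step 3: $\rho'$ is fast.* At $\rho'$, the Hermitian part of (13) is at least $\delta^3/2-O(\delta^4)$, and the scalar block equals $\delta^3/2$. For $t=\lceil1.4\,\delta^{-3}\rceil$, it follows that

$$\|M^t\|\le(1+O(\delta))\big(1+\delta^3/2-O(\delta^4)\big)^{-t}=e^{-0.7}+o(1)<\tfrac12.$$

The ratio of the two halving times is at least $(1-o(1))\,m/5.88$. This exceeds $m/6$ for small $\delta$. □

## 3 Relation to prior work

### 3.1 Spectral rates and parameter selection

Local spectral analyses of ADMM appear in Boley [4], in [1], and in Liang, Fadili and Peyré [5]. Outside the case of two locally polyhedral functions, [5, Lemma 5.4] gives $\|M^t-\Pi\|=O(\hat r^{\,t})$ for every $\hat r\in(r,1)$, with an unspecified constant. Bound (6) supplies a constant that depends only on $k$ and the two rates.

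Minimizing the spectral radius is the tuning criterion of [1, 6, 7]. Theorems 1(c) and 2(c) determine the order of its worst-case cost in local halving time on anisotropic problems. The lower bounds of [8, 9] exhibit bad instances in classes defined by strong convexity and smoothness constants. In contrast, (8) constrains each individual instance.

### 3.2 Friedrichs angles

For two subspaces, Douglas-Rachford converges at the cosine of their Friedrichs angle [10]. This extends to basis pursuit [11] and to locally polyhedral problems [5]. Demanet and Zhang [11] showed that optimally tuned $\ell_2$-regularized basis pursuit has the better rate $1/(1+\tan\phi_1)$, assuming $\phi_1\le\pi/4$. In these settings the iteration splits into blocks of size at most two.

A general design admits no such splitting. For $k=1$, the first bound in (8) is the Demanet-Zhang value. For every $k\ge2$, Theorem 2(b) shows that this value can be beaten: the supremum of the gain in $1/r-1$ is exactly the factor $\cot\frac\pi{4k}$.

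### 3.3 Non-normal matrices

Pták and Young [12] bounded functions of a contraction in terms of its dimension and spectral radius. Davies and Simon [13] proved a resolvent inequality with sharp constant $\cot\frac\pi{4m}$, where $m$ is the dimension or the degree of the minimal polynomial. Lemma 2.3 belongs to this line of work, and $\Gamma_m$ is the extremal matrix of [13] up to signs and transposition. Optimal decay rates and defective eigenvalues of damped oscillators are studied in [14, 15].

The passage from resolvents to powers in Theorem 1(a) is a discrete version of the argument of Helffer and Sjöstrand [16]. The dilation of $D$ to a projector is classical.

For ADMM, the degree of the minimal polynomial can grow with $q$ while $k$ stays fixed. Lemma 2.2, which combines Pontryagin's theorem with a Rayleigh-Ritz argument, removes that dependence. We know of no earlier version of the resulting sparsity-dependent bounds.

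**Comparison with [1].** Theorem 1(c3) of [1] asserts finite termination on the Lasso for large $\rho$. This does not hold as stated. Already for $X=I$,

$$M=\frac\rho{1+\rho}D+\frac1{1+\rho}(I-D).$$

The argument there replaces $M$ by its limit as $\rho\to\infty$, and so loses the eigenvalues that tend to 1. By (8), no choice of $\rho$ makes $r$ vanish when $\phi_1$ exists. Our proofs use only the Jacobian formula of [1].

## 4 Examples and consequences

**A plateau at spectral radius one half.** For $\sigma=1$, the Lasso matrices obtained from (11) tend to $(I+Z)/2$, of size $2k$. The error travels along a chain at half a site per iteration, and a slowly varying error is almost preserved until it reaches the end. The curve $r^t$ predicts one bit of accuracy per iteration. Yet the first bit takes $(4+o(1))k$ iterations.

**Leverage scores.** Using all the angles in (7) gives a bound that involves no angles.

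**Corollary 4.1.** *Consider a nondegenerate Lasso fixed point with nonempty support $S$. Let $\bar h$ be the mean of the leverage scores $(X^+X)_{jj}$ over $j\in S$. Then, for every $\rho$,*

$$r(T'(x^*))\ge1-2\sqrt{\bar h}.$$

*Proof.* If the active columns are dependent, $M$ has eigenvalue 1 and there is nothing to prove. Otherwise, the matrices $P_{\ker X}DP_{\ker X}$ and $DP_{\ker X}D$ have the same nonzero eigenvalues. So the eigenvalues of $(X^+X)_{SS}$ are the numbers $\sin^2\phi_\ell$, completed by ones. By (7), the $\ell$th is at least $(\frac{\sigma}{1+\sigma})^2\tan^2\frac{\pi\ell}{4k}$. Averaging, and taking the supremum over the allowed $\sigma$, gives

$$\bar h\ge(1-r)^2\int_0^1\tan^2\frac{\pi x}4\,dx=(1-r)^2\Big(\frac4\pi-1\Big)\ge\frac{(1-r)^2}4.\qquad\square$$

**Sparse spikes deconvolution.** If $X$ is circulant, all leverage scores equal $\operatorname{rank}(X)/p$. This covers the low-pass Fourier projector in the experiments of [1]. At every nonzero nondegenerate solution and for every $\rho$, the spectral radius is then at least $1-2\sqrt{\operatorname{rank}(X)/p}$. Refining the grid at fixed bandwidth therefore forces $\Omega(\sqrt p)$ iterations per digit at the spectral rate, for every filter and every spike train.

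## 5 Concluding remarks

At a nondegenerate fixed point of an anisotropic problem, sparsity controls the gaps between the Friedrichs angle, the spectral radius and the local iteration count. The quantity $1/r-1$ can exceed $\tan\phi_1$ by a factor approaching $\cot\frac\pi{4k}$. The rate $r$ can take about $4kr/(1-r)$ iterations to appear. Neither effect can be larger.

The extremal examples use specially constructed operators and worst-case nearby starts, so they do not describe typical data. We have not shown that (7) is sharp for $\ell\ge2$, or that the constants are optimal for blocks of size greater than one.
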